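# Exact Inference with Connectedness Potentials on Pixel Grids: Tight Bounds under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowozin and Lampert equipped binary random fields with a potential that forces a connected foreground, and they solved a relaxation of the resulting model. We determine the cost of exact inference in this model on pixel grids. Up to factors polynomial in the image size and in the magnitude of the integer potentials, standard techniques compute the minimum energy of an image of width $w$ in randomized time $(1+\sqrt2)^w$, and the partition function in time $3^w$. Assuming the randomized Strong Exponential Time Hypothesis, we prove that neither base can be lowered by any $\varepsilon>0$. This holds for attractive Potts energies with position-dependent weights, on images whose aspect ratio is bounded in terms of $\varepsilon$. Under the same hypothesis, the optimal base for energy minimization on long grids of fixed dimension $d\ge3$, per voxel of the cross-section, is the growth constant of the Widom–Rowlinson lattice gas in dimension $d-1$. The construction also shows that the base 3 for node-weighted Steiner trees parameterized by pathwidth remains optimal on planar graphs.

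**Key words.** Markov random fields, connectedness, partition function, transfer matrices, fine-grained complexity

**AMS subject classifications.** 68Q17, 90C27, 68U10

## 1. Introduction.

Let $G$ be the nearest-neighbor grid on $V=[w]^{d-1}\times[L]$, where $[w]=\{1,\dots,w\}$ and $d\ge2$ is fixed. Write $n=|V|$. A labeling $\boldsymbol y\in\{0,1\}^V$ has the energy

$$E(\boldsymbol y)=\sum_{i\in V}\psi_i(y_i)+\sum_{i\sim j}\psi_{i,j}(y_i,y_j),$$

with potentials taking values in $\{0,1,\dots,W\}$. We call $E$ an *attractive Potts energy* if $\psi_{i,j}(y_i,y_j)=\theta_{i,j}|y_i-y_j|$ with $\theta_{i,j}\ge0$. Let $C$ be the set of labelings whose foreground $\{i:y_i=1\}$ is connected or empty. The hard-connectivity potential of Nowozin and Lampert [20] restricts the random field to $C$.

**Exact inference.** The two basic quantities of the model are the maximum a posteriori (MAP) energy and the partition function,

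$$E^*=\min_{\boldsymbol y\in C}E(\boldsymbol y),\qquad Z=\sum_{\boldsymbol y\in C}2^{-E(\boldsymbol y)}.$$

We measure energy in bits so that $Z$ is rational. Without the restriction to $C$, one minimum cut minimizes an attractive Potts energy [12]. With it, the problem is NP-hard. The authors of [20] therefore use a linear programming relaxation, and they close by asking for more efficient ways to handle the potential. We establish how efficient an exact method can be in terms of the width of the grid.

**Results.** The notation $O^*$ suppresses factors polynomial in $n$ and $W$. In two dimensions, dynamic programming handles any unconstrained binary pairwise model in time $O^*(2^w)$. With connectedness, known techniques give the following running times (Theorem 2.3).

| Task | Dimension | Time |
|---|---|---|
| MAP energy, randomized | $d=2$ | $O^*((1+\sqrt2)^w)$ |
| Partition function | $d=2$ | $O^*(3^w)$ |
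| MAP energy, randomized | $d\ge3$ | $O^*((\kappa_{d-1}+o(1))^{w^{d-1}})$ |

Here $\kappa_k>2$ is the Widom–Rowlinson constant of Definition 2.1. Our contribution is that all three bases are optimal, even for attractive Potts energies (Theorems 4.1 and 5.1).

The lower bounds assume the *Strong Exponential Time Hypothesis* (SETH) [13] for bounded-error randomized algorithms. By the sparsification lemma [14], it can be stated as follows. For every $\delta>0$ there are constants $k$ and $c$ such that satisfiability of $k$-CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $O(2^{(1-\delta)N})$.

### 1.1. Related work.

Vicente, Kolmogorov, and Rother [22] prove NP-hardness of segmentation with connectivity priors. Rempfler, Andres, and Menze [21] use the inequalities of [20] in an exact solver. Our upper bounds apply the Cut&Count technique of Cygan et al. [7] and the transfer-matrix method for lattice animals [15, 1].

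Tight bases under SETH for width parameters go back to Lokshtanov, Marx, and Saurabh [17]. We follow their scheme of carrying groups of variables past one clause at a time. For Steiner trees in general graphs, the base 3 is optimal for pathwidth [7] and for cutwidth [3]. These bounds do not transfer to grids, where the MAP problem admits a smaller base. The number $1+\sqrt2$ also arises for a different problem, Hamiltonian cycles parameterized by cutwidth [4].

Whether such bounds persist on planar graphs is asked in [17, 2]. Van Geffen et al. [11] show that they do for independent and dominating sets. We know of no earlier tight base for connected subgraphs of planar graphs or of grids. Two difficulties are specific to this setting. Information must pass between parts of the foreground without connecting them, and almost every row of the image must carry information at the full rate.

For counting, the closest work is that of Curticapean, Lindzey, and Nederlof [6] on Hamiltonian cycles in general graphs. The idea of turning the rank of a connectivity matrix into a lower bound is theirs. The rank we need comes from the meander determinant of Di Francesco, Golinelli, and Guitter [8]. Meanders also appear in recent algorithms for planar connectivity problems [5]. Our gadgets draw on planar crossovers [18], planar exact-cover reductions [9], and connections placed inside faces [10].

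Section 2 measures the information that connectedness carries across a cross-section. Section 3 builds Potts energies that use this information to encode a formula. Sections 4 and 5 derive the lower bounds, and section 6 lists open cases.

## 2. Connectedness across a cross-section.

In this section we count the states that an algorithm keeps at a cross-section. We then show that, up to polynomial factors, equally many states can be told apart. Logarithms are to base 2.

**Definition 2.1 (Widom–Rowlinson constant).** *For a graph $H$ and $X\subseteq V(H)$, let $\operatorname{comp}(X)$ be the set of components of $H[X]$. Put*

$$\Omega(H)=\sum_{X\subseteq V(H)}2^{|\operatorname{comp}(X)|},\qquad \kappa_k=\inf_{b\ge1}\Omega([b]^k)^{1/b^k}.$$

Equivalently, $\Omega(H)$ counts the *signings* of $H$, that is, the maps $V(H)\to\{-,0,+\}$ in which no edge joins $+$ to $-$. These are the configurations of the lattice Widom–Rowlinson model [16].

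On a path, the components of $X$ are called *runs*. A path with $g$ vertices has $\binom{g+1}{2r}$ subsets with $r$ runs, and

$$\sum_r\binom{g+1}{2r}z^{2r}=\frac{(1+z)^{g+1}+(1-z)^{g+1}}2.\tag{2.1}$$

The bases $2$, $1+\sqrt2$, and $3$ thus correspond to one, two, and four states per run.

**Lemma 2.2.** *We have $\Omega([w]^k)^{1/w^k}\to\kappa_k$ as $w\to\infty$. Moreover, $\kappa_1=1+\sqrt2$, and $\kappa_k>2$ for every $k$.*

**Theorem 2.3 (upper bounds).** *For arbitrary pairwise potentials, the running times in the table of section 1 are attained.*

Both proofs are in Appendix A. For the lower bounds we need to describe what one side of a cross-section offers to the other. A partition of an ordered set is *noncrossing* if there are no $i<j<k<l$ with $i,k$ in one block and $j,l$ in another.

**Definition 2.4 (boundary states).** *Let $H$ be a graph on $[g]$. A* state *is a pair $(X,\pi)$, where $X\subseteq[g]$ and $\pi$ is a noncrossing partition of $\{0,\dots,g\}$. Given states $(X,\pi)$ and $(X,\pi')$, form a graph on $0=0',1,\dots,g,1',\dots,g'$ by joining*

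- *$i$ to $j$ if they share a block of $\pi$;*
- *$i'$ to $j'$ if $i$ and $j$ share a block of $\pi'$;*
- *$i$ to $i'$ for $i\in X$, and $i$ to $j$ for each edge $ij$ of $H[X]$.*

*The matrix $M_H$, indexed by states, has entry 1 if the two states have the same set $X$ and this graph is connected. All other entries are 0.*

The vertex 0 will stand for the main body of the foreground.

**Theorem 2.5.** *For every $H$, the matrix $M_H$ has an identity submatrix of order at least $\Omega(H)/(g+1)$.*

*Proof.* For $A\subseteq\operatorname{comp}(X)$, define $\sigma(X,A)=(X,\pi)$ as follows. Each vertex of a component in $A$ is a singleton block, and all other elements, including 0, form one block. This partition is noncrossing. The entry of $M_H$ at $\sigma(X,A)$ and $\sigma(X,B)$ is 1 exactly when $A\cap B=\emptyset$.

There are $\Omega(H)$ pairs $(X,A)$. Keep those with the most frequent value of $|A|$. To each, assign the row $\sigma(X,A)$ and the column $\sigma(X,\operatorname{comp}(X)\setminus A)$. The row of $(X,A)$ meets the column of $(X',A')$ in a 1 exactly when $X=X'$ and $A\subseteq A'$. Since $|A|=|A'|$, this means that the pairs are equal. ∎

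Counting permits cancellation, so a nonsingular submatrix will suffice there.

**Theorem 2.6.** *If $H$ is the path $1,\dots,g$, then $M_H$ has a submatrix of order at least $3^g/(g+2)^2$ that is nonsingular over $\mathbb Q$.*

*Proof.* For noncrossing partitions $\nu,\nu'$ of $s$ points, let $B(\nu,\nu')$ be the bipartite multigraph with a vertex for each block and an edge for each point. Let $J_s$ be the $0/1$ matrix recording whether this graph is connected. Let $J'_s$ record whether it is a tree. We first show that $J_s$ is nonsingular.

Put the points on a line, the blocks of $\nu$ above it, and those of $\nu'$ below it. The boundary of a thin neighborhood of this plane graph consists of two noncrossing perfect matchings of $2s$ points, one on each side. This is the usual bijection between noncrossing partitions and noncrossing matchings. The boundary is a single closed curve exactly when the graph is a tree.

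By [8, equations (5.13)–(5.15)], the $0/1$ matrix recording which pairs of noncrossing perfect matchings of $2s$ points form a single closed curve is nonsingular. Hence $\det J'_s\ne0$.

If $B(\nu,\nu')$ is connected, then $|\nu|+|\nu'|\le s+1$, with equality exactly for trees. The average of $|\nu|+|\varphi(\nu)|$ is the same for every permutation $\varphi$ of the noncrossing partitions. It equals $s+1$, because some permutation contributes to $\det J'_s$. Every permutation contributing to $\det J_s$ therefore uses only trees, and $\det J_s=\det J'_s\ne0$.

Now let $X$ have $r$ runs, and let $f(i)$ be the number of runs starting at or before $i$. Then $f$ is a monotone surjection from $\{0,\dots,g\}$ to $\{0,\dots,r\}$. For each noncrossing partition $\nu$ of $\{0,\dots,r\}$, take the state $(X,f^{-1}(\nu))$.

In the graph of Definition 2.4, the two copies of a fiber $f^{-1}(t)$ together form a connected set. They are joined by the $t$th run, or by the vertex 0 if $t=0$. Every edge of $H[X]$ stays inside a fiber. Contracting these sets shows that the chosen states induce the matrix $J_{r+1}$.

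Taking all $X$ gives a nonsingular block diagonal submatrix. The order of $J_{r+1}$ is a Catalan number and is at least $\binom{2r}{r}/(r+1)\ge4^r/(g+2)^2$. Equation (2.1) with $z=2$ completes the proof. ∎

The following notion lets us use both theorems in one construction.

**Definition 2.7 (code).** *A $\beta$-bit code for $H$ consists of states $\rho(a)$ for $a\in\{0,1\}^\beta$, integers $\lambda(\tau,a)$ for all states $\tau$, and an integer $D\ne0$, such that*

$$\sum_\tau M_H(\rho(a),\tau)\,\lambda(\tau,a')=\begin{cases}D&\text{if }a=a',\\0&\text{otherwise.}\end{cases}\tag{2.2}$$

A nonsingular submatrix of order at least $2^\beta$ gives a code. Choose the $\rho(a)$ among its rows, let $D$ be its determinant, and take $\lambda$ from its adjugate, extended by zero. For an identity submatrix, $D=1$ and $\lambda$ takes only the values 0 and 1.

## 3. From boundary states to Potts energies.

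We first describe an intermediate problem on graphs.

**Definition 3.1 (network).** *A* network *is a graph $\Gamma$ whose vertices are* switches, checks, *and* joints, *where every neighbor of a check is a switch. A* selection *is a set $S$ of switches. Let $\Gamma_S$ be the subgraph induced by $S$, all checks, and all joints. The selection is* exact *if every check has exactly one neighbor in $S$. It is a* solution *if it is exact and $\Gamma_S$ is connected.*

A *model* of $\Gamma$ in a grid is a family of disjoint, nonempty, connected pixel sets $B_v$ such that $B_u$ touches $B_v$ exactly when $uv$ is an edge of $\Gamma$.

**Lemma 3.2.** *Given a model of a network with $T\ge2$ checks, one can construct an attractive Potts energy $E_0$ with $W\le T+1$ such that $E_0\ge T$ on $C$. The labelings in $C$ of energy $T$ correspond bijectively to the solutions.*

*Proof.* Charge $T+1$ for each of the following:

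- a foreground pixel outside the model;
- a background pixel in the set of a check or joint;
- a grid edge inside one set $B_v$ whose ends have different labels.

In the set of each switch, choose one pixel. If it is foreground, charge the number of checks adjacent to that switch.

A labeling of energy at most $T$ has foreground $\bigcup_{v\in\Gamma_S}B_v$ for some selection $S$. It lies in $C$ exactly when $\Gamma_S$ is connected, and then each check has a selected neighbor. The energy of such a foreground is the number of edges between $S$ and the checks. This is at least $T$, with equality exactly when $S$ is exact. ∎

In an exact selection, every check is a leaf of $\Gamma_S$. A check can therefore transmit a bit between two parts of the foreground without connecting them.

### 3.1. Modules.

A *module* is a network drawn without crossings in a disc. It meets the boundary circle only in certain switches, called *ports*.

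**Lemma 3.3.** *For every nonempty $Q\subseteq\{0,1\}^k$ with $k\ge1$, there is a module with $k$ ports, in any prescribed order, whose exact selections correspond bijectively to $Q$ by restriction to the ports. All these selections are solutions. For each $q\in Q$, some switch is selected exactly when the ports read $q$.*

The proof is in Appendix A. We call such a module a *chip*. Combining chips lets us prescribe the connections between ports as well as their values.

**Theorem 3.4.** *Fix a cyclic sequence of ports, $t\ge2$ of which are called* posts. *Let $\Sigma$ be a nonempty finite set of* modes. *Each mode prescribes values for the ports, with value 1 at every post, and a noncrossing partition of the posts. There is a module with exactly one exact selection $S_\mu$ for each $\mu\in\Sigma$, and no others, such that*

1. *the ports have the values prescribed by $\mu$;*
2. *every component of $\Gamma_{S_\mu}$ contains a post, and the components induce the prescribed partition;*
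3. *some switch, the* flag *of $\mu$, belongs to $S_\mu$ and to no other exact selection.*

*Proof.* Number the posts along the circle. Consider a $t\times t$ grid of nodes with rows $1,\dots,t$ and columns $0,\dots,t-1$. Associate post $i$ with node $(i,0)$.

For each mode $\mu$ we choose a set $F_\mu$ of edges of this grid. For consecutive elements $i<j$ of a block, take the path with corners

$$(i,0),\quad(i,j-i),\quad(j,j-i),\quad(j,0).$$

Intervals $[i,j]$ from different blocks are disjoint or strictly nested, so their paths are disjoint. No path meets column 0 except at its ends. Attach the unused nodes outside column 0 one at a time, each by a single edge to a node that is already used or lies in column 0. The components of $F_\mu$ now all meet column 0 and induce the required partition there.

Fix distinct binary words of a common length $\ell$ for the modes. Replace every node by a chip. Replace every grid edge by $\ell+1$ parallel connections between ports of the two chips. The first $\ell$ connections each pass through a new check, and the last is a direct edge.

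Each chip has one allowed tuple per mode $\mu$. On the first $\ell$ connections of a grid edge, one chip shows the word of $\mu$ and the other shows its complement. On the last connection, both show 1 exactly when the edge belongs to $F_\mu$. In addition, chip $(i,0)$ has outward-facing ports for post $i$ and for the ports between it and the next post. These show the prescribed values. The result is planar and has its outer ports in the required order.

The new checks force all chips to use the same mode, and each mode gives one exact selection. Each chip is then connected, the new checks are leaves, and the direct edges join the chips according to $F_\mu$. This proves 1 and 2. Lemma 3.3, applied to any one chip, supplies the flags. ∎

### 3.2. The network of a formula.

Fix a graph $H$ on $[g]$ and a $\beta$-bit code. Let $\Phi$ be a CNF formula with $m\ge2$ clauses. Split its variables into $p\ge2$ groups of size $\beta$, adding unused variables if necessary.

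The network $\Gamma(\Phi)$ has a module $(s,j)$ for each clause $s$ and group $j$. Its ports come in pairs, in this clockwise order:

- a *top post* and an *input port*;
- a *right post* and a *right signal port* for each of $1,\dots,g$;
- a *bottom post* and an *output port*;
- a *left post* and a *left signal port* for each of $g,\dots,1$.

The order within a pair is chosen to suit the drawing.

**Modes.** A mode is a triple $(a,c,\tau)$. Here $a\in\{0,1\}^\beta$ is an assignment to group $j$, $c$ is a bit, and $\tau$ is a state with $\lambda(\tau,a)\ne0$. The mode has *left state* $\tau$, *right state* $\rho(a)$, and *weight* $\lambda(\tau,a)$.

At the two ends we use the *idle* state, which has $X=\emptyset$ and a single block. For $s=1$, the state $\tau$ is instead required to be idle, and the weight is 1. For $s=m$, the right state is idle.

Let $c'=1$ if $c=1$ or if $a$ satisfies a literal of clause $s$, and let $c'=0$ otherwise. We allow only modes with $c=0$ when $j=1$, and only modes with $c'=1$ when $j=p$.

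The input port has value $1-c$, and the output port has value $c'$. On a side with state $(X,\pi)$, signal port $i$ has value 1 exactly when $i\notin X$, and the posts are partitioned by $\pi$. The blocks of 0 on the two sides are merged, with 0 standing for both the top and the bottom post. The resulting partition is noncrossing, so Theorem 3.4 provides the module.

**Connections.** Between $(s,j)$ and $(s+1,j)$ we place a *bundle* of $g$ switches, called *wires*, which are adjacent to one another as in $H$. At each end, wire $i$ is adjacent to the facing post $i$ and to a new check. The other neighbor of this check is the facing signal port $i$.

Between $(s,j)$ and $(s,j+1)$ we place two *links*. One is a check adjacent to the output port of the former and the input port of the latter. The other is a joint adjacent to the bottom post of the former and the top post of the latter. A last joint, the *bus*, is adjacent to the top posts of all modules $(s,1)$.

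The weight of a solution is the product of the weights of its modes.

**Theorem 3.5.** *The total weight of the solutions of $\Gamma(\Phi)$ is $D^{p(m-1)}$ times the number of satisfying assignments of $\Phi$.*

*Proof.* An exact selection amounts to a choice of modes subject to two conditions. The link checks require the bit $c$ of $(s,j+1)$ to equal the bit $c'$ of $(s,j)$. The wire checks require the set $X$ at both ends of a bundle to equal its set of selected wires.

Fix an exact selection. The checks outside the modules are leaves and can be ignored. The bus, the link joints, and the module components containing top posts form a connected set. Contract it to a vertex 0. Every other module component contains posts from exactly one side, and that side is not idle.

The graph therefore splits into one piece per bundle, and the pieces share only the vertex 0. Contract each selected wire into the post at its left end. By Definition 2.4, a piece is connected exactly when its two states have entry 1 in $M_H$.

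Now fix the assignments $a_{s,j}$ of all modules. They determine the bits. The restrictions at $j=1$ and $j=p$ hold exactly when, for every $s$, the assignment $(a_{s,1},\dots,a_{s,p})$ satisfies clause $s$. In that case, summing the weights of the solutions over the left states gives

$$\prod_{s<m}\ \prod_{j\le p}\ \sum_\tau M_H(\rho(a_{s,j}),\tau)\,\lambda(\tau,a_{s+1,j}).$$

By (2.2), this is $D^{p(m-1)}$ if the assignments do not depend on $s$, and it is zero otherwise. ∎

A module can be far wider than a bundle. We recover this space by letting many bundles share one band of spare rows.

**Theorem 3.6 (layout).** *Fix $d\ge2$, $b\ge1$, $\eta>0$, and a code for $H=[b]^{d-1}$, with vertices numbered lexicographically. For all sufficiently large $p$, one can construct in polynomial time a model of $\Gamma(\Phi)$ in $[w]^{d-1}\times[L]$ with*

$$p\le w^{d-1}\le(1+\eta)(b+1)^{d-1}p,\qquad L=O(m).$$

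The construction is given in Appendix B.

## 4. Lower bound: MAP inference.

We now apply the construction to the identity submatrix of Theorem 2.5.

**Theorem 4.1.** *Assume SETH. For every $d\ge2$ and $0<\varepsilon<1$, there is a constant $A$ such that $E^*$ cannot be computed in time $O^*((\kappa_{d-1}-\varepsilon)^{w^{d-1}})$, even for attractive Potts energies with $W\le n+1$ and $w\le L\le Aw^{d-1}$.*

For $d=2$, this excludes time $O^*((1+\sqrt2-\varepsilon)^w)$ on images of aspect ratio at most $A$.

*Proof.* Write $\kappa=\kappa_{d-1}$, and define $\delta>0$ by $\log(\kappa-\varepsilon)=(1-3\delta)\log\kappa$. Let $H=[b]^{d-1}$ and $g=b^{d-1}$. Since $\Omega(H)\ge\kappa^g$, Theorem 2.5 gives a code with $D=1$, values $\lambda\in\{0,1\}$, and

$$\beta=\lfloor g\log\kappa-\log(g+1)\rfloor.$$

As $b\to\infty$, the ratio $(b+1)^{d-1}/\beta$ tends to $1/\log\kappa$. We can thus fix $b$ and $\eta$ such that $\beta\ge1$ and

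$$(1+\eta)\frac{(b+1)^{d-1}}\beta\log(\kappa-\varepsilon)\le1-2\delta.\tag{4.1}$$

Take a formula with $N$ variables and $m=O(N)$ clauses from the class that SETH provides for $\delta$. Put $p=\lceil N/\beta\rceil$. All solutions of $\Gamma(\Phi)$ have weight 1, so by Theorem 3.5 a solution exists exactly when $\Phi$ is satisfiable. Theorem 3.6 and Lemma 3.2 turn this into the question of whether $E^*=T$.

We have $L=O(N)=O(w^{d-1})$, and adding unused columns ensures $L\ge w$. Both $n$ and $W$ are polynomial in $N$. By (4.1), the supposed algorithm decides satisfiability in time $2^{(1-2\delta)N}N^{O(1)}$, contradicting SETH. ∎

The base falls below 3 because neighboring wires touch. In a general planar graph they need not.

**Corollary 4.2.** *Assume SETH, and let $0<\varepsilon<1$. The node-weighted Steiner tree problem on planar graphs with $n$ vertices, weights in $\{0,\dots,n\}$, and a given path decomposition of width $w$ cannot be solved in time $(3-\varepsilon)^wn^{O(1)}$.*

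*Proof.* Take $H$ edgeless on $g=b$ vertices, so that $\Omega(H)=3^g$, and use the code of Theorem 2.5. The construction in Appendix B does not use (2.2). It therefore gives a two-dimensional model of $\Gamma(\Phi)$ with edges added between consecutive wires.

Thus $\Gamma(\Phi)$ is a minor of a $w\times L$ grid. It is planar, and it inherits a path decomposition of width at most $w$ from the grid. Make the checks and joints terminals of weight 0, and weight each switch by its number of adjacent checks. As in Lemma 3.2, a Steiner tree of weight at most $T$ exists exactly when the network has a solution. The calculation (4.1), with $d=2$ and 3 in place of $\kappa$, finishes the proof. ∎

Cut&Count [7] attains the base 3 for this problem, so the corollary is tight.

## 5. Lower bound: Partition function.

The larger code of Theorem 2.6 can have negative coefficients, which cannot serve as Gibbs weights. We instead record in the energy how often each coefficient is used.

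**Theorem 5.1.** *Assume SETH, and let $d=2$. For every $0<\varepsilon<1$, there is a constant $A$ such that $Z$ cannot be computed exactly in time $O^*((3-\varepsilon)^w)$, even for attractive Potts energies with $W\le n^A$ and $w\le L\le Aw$.*

*Proof.* Let $H$ be the path on $g=b$ vertices. Theorem 2.6 gives a code with $\beta=\lfloor g\log3-2\log(g+2)\rfloor$. Choose $\delta$, $b$, $\eta$, the formula, and the grid as in the proof of Theorem 4.1, with 3 in place of $\kappa$. It suffices to recover the total weight of the solutions from one partition function on this grid.

Let $\lambda_1,\dots,\lambda_u$ be the distinct weights of modes. Their number $u$ is bounded in terms of the fixed code. Let $P=pm$ be the number of modules.

Start from $(P+1)^uE_0$, with $E_0$ as in Lemma 3.2. For each flag of a mode of weight $\lambda_t$, add the foreground cost $(P+1)^{t-1}$ at one of its pixels. Call the result $E_1$. A solution with $n_t$ modules in modes of weight $\lambda_t$ has

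$$E_1=T(P+1)^u+\sum_{t=1}^un_t(P+1)^{t-1}<(T+1)(P+1)^u.$$

Every other labeling in $C$ has $E_1\ge(T+1)(P+1)^u$. Since $n_t\le P$, the value of $E_1$ shows whether a connected labeling is a solution. If it is, the value also determines its weight $\prod_t\lambda_t^{n_t}$.

Finally, put $E=(n+1)E_1$. This is an attractive Potts energy with $W=n^{O(u)}$. If $N_e$ denotes the number of labelings in $C$ with $E_1=e$, then

$$Z=\sum_eN_e\,2^{-(n+1)e}.$$

As $N_e\le2^n$, all these numbers can be read from the binary expansion of $Z$. They give the total weight of the solutions in polynomial time. By Theorem 3.5, this total is nonzero exactly when $\Phi$ is satisfiable. The supposed algorithm would again decide satisfiability in time $2^{(1-2\delta)N}N^{O(1)}$. ∎

## 6. Conclusions.

Under SETH, the connectedness potential on two-dimensional grids has optimal base $1+\sqrt2$ for minimization and 3 for normalization. The first bound applies to every exact solver, including branch-and-cut with any family of valid inequalities. Neither bound restricts relaxations such as that of [20], or the running time on typical images.

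Our instances use position-dependent Potts weights, many of them zero, and in two dimensions their aspect ratio depends on $\varepsilon$. We have not determined the optimal bases for square images or for a uniform Potts weight. The case without pairwise terms, which is linear optimization over the connected subgraph polytope of the grid, also remains open.

## Appendix A. Proofs.

*Proof of Lemma 2.2.* Deleting edges cannot reduce the number of signings. Cutting $[w]^k$ into cubes of side $b$ and leftover vertices gives

$$\Omega([w]^k)\le\Omega([b]^k)^{(w/b)^k}\,3^{kbw^{k-1}}.$$

Hence the upper limit of $\Omega([w]^k)^{1/w^k}$ is at most the infimum, which proves convergence. Equation (2.1) with $z=\sqrt2$ gives $\kappa_1$.

In a uniformly random subset of $[b]^k$, each vertex forms a singleton component with probability at least $2^{-2k-1}$. Jensen's inequality gives $\log\kappa_k\ge1+2^{-2k-1}$. ∎

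*Proof of Theorem 2.3.* Process the pixels slice by slice, in lexicographic order within each slice. The *frontier* consists of the last $w^{d-1}$ processed pixels. It contains every processed pixel that has an unprocessed neighbor.

For $E^*$ we follow [7]. Choose independent uniform $r_i\in[2n]$ and put

$$E'(\boldsymbol y)=(2n^2+1)E(\boldsymbol y)+\sum_ir_iy_i.$$

By the isolation lemma [19], with probability at least $1/2$ the nonempty connected labelings have a unique minimizer of $E'$. It also minimizes $E$ among them.

For each root $v$ and value $e$, count the signings of $G$ that have $+$ at $v$ and whose support has $E'=e$. A support containing $v$ and having $c$ components contributes $2^{c-1}$. An odd count therefore certifies a connected labeling, and a unique minimizer produces an odd count. We take the least $e$ with an odd count, recover its value of $E$, and compare with the empty labeling. Repetition reduces the error probability.

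The counts are computed by dynamic programming over the accumulated value of $E'$ and the signing of the frontier. The frontier contains a copy of $[w]^{d-1}$ with at most one edge missing from each axis-parallel line. Setting one end of each missing edge to 0 shows that it has at most

$$3^{(d-1)w^{d-2}}\,\Omega([w]^{d-1})$$

signings. Equation (2.1) and Lemma 2.2 give the stated times.

For $Z$ with $d=2$, record the foreground pixels of the frontier and their partition by components of the processed foreground. Also record the number of components that have left the frontier, discarding the record if it exceeds one. Keep the sum of the Gibbs weights for each record. At the end, add the sums for records with at most one component in total.

The frontier consists of two paths, which we regard as one path with an empty site between them. Its pixels lie in order on the outer face of the processed grid, so the partition of the runs is noncrossing. There are at most $4^r$ such partitions of $r$ runs. By (2.1), the number of records is at most $2\sum_r\binom{w+2}{2r}4^r=O(3^w)$. ∎

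*Proof of Lemma 3.3.* Take a circuit of AND and NOT gates that computes the indicator of $Q$ and the indicator of each $q\in Q$. Draw it in a disc with its inputs on the boundary in the prescribed order.

Remove crossings as in [18]. Two signals $u,v$ are exchanged by computing $x=u\oplus v$ and then $u\oplus x$ and $x\oplus v$. Each exclusive or has the planar implementation

$$u\oplus v=\operatorname{NAND}\bigl(\operatorname{NAND}(u,z),\operatorname{NAND}(z,v)\bigr),\qquad z=\operatorname{NAND}(u,v).$$

Represent each input and gate output by a switch. We describe checks by their neighborhoods. The gate $z=\neg u$ becomes the check $\{u,z\}$. The gate $z=u\wedge v$ uses three new switches $x_1,x_2,x_3$ and the checks

$$\{u,x_1,x_3\},\qquad\{v,x_2,x_3\},\qquad\{z,x_1,x_2,x_3\}.$$

For $(u,v)=(1,1),(0,1),(1,0),(0,0)$, the unique exact extension selects $z,x_1,x_2,x_3$, respectively. This gadget is a hexagon with one chord, with $u,v,z$ attached from outside, so the drawing stays planar. Add a check whose only neighbor is the indicator of $Q$. Exact selections now correspond bijectively to $Q$.

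It remains to make them connected. Replace each edge from a switch $v$ to a check $c$ by a path

$$v,\ c',\ v',\ c'',\ v'',\ c,$$

with new checks $c',c''$ and new switches $v',v''$. Exactness forces $v'=\neg v$ and $v''=v$, so the bijection is preserved.

Place a joint in each face of the drawing within the disc. Join it, inside that face, to every switch on the boundary of the face. The joints on the two sides of a subdivided edge are both adjacent to $v'$ and $v''$, one of which is selected. Any two faces are linked by a sequence of such edges, so all joints lie in one component. Every selected switch is adjacent to a joint, and every check is adjacent to a selected switch. ∎

## Appendix B. Layout details.

We prove Theorem 3.6. Call the first coordinate the *row*, numbered from the top, and the last coordinate the *column*. The other $d-2$ coordinates are the *depth*. The *base plane* has depth $(1,\dots,1)$. For $d=2$, all references to depth can be ignored. Put $g=b^{d-1}$.

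**Boxes.** The modes of a module depend only on which assignments to its group satisfy its clause, and on which of $s=1$, $s=m$, $j=1$, and $j=p$ hold. Hence only finitely many different modules occur, independently of $\Phi$.

We claim that for a sufficiently large even constant $K$, each module fits into a box with $K+b$ rows, $K$ columns, and depth range $[b]^{d-2}$. The box also holds the wire checks of the module and the ends of its wires and links, placed as follows.

- The left bundle meets the left face in the lowest $b$ rows, arranged as $H$.
- The right bundle meets the right face in the highest $b$ rows, arranged as $H$.
- The incoming links meet the left face in rows $K/2$ and $K/2+2$ of the base plane.
- The outgoing links meet the right face of the base plane $b+1$ rows lower.

First separate the left wires. Wire $i$ runs straight to column $2i$, turns upward to row $K-1$, and moves within that row and column to the base plane. Wires starting in higher rows have smaller numbers, so they have turned at least two columns earlier. The only contacts between wires are therefore those of $H$. Separate the right wires symmetrically, beginning with wire $g$ and turning downward to row $b+2$.

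The wire ends and link ends now lie on the boundary of a rectangle in the base plane. They are pairwise nonadjacent and appear in the cyclic order of the corresponding ports. What remains is a fixed plane graph with these vertices on its outer face.

Draw this graph with small squares for vertices and rectilinear paths for edges. Scale the drawing until unrelated parts do not touch, and assign the pixels of each edge to one of its ends. For large $K$, the drawing fits in the middle of the rectangle. Since the cyclic orders agree, its outer vertices can be joined to the prescribed ends by paths that do not touch. This proves the claim.

**Lanes.** Let $h$ be a constant, to be chosen after $K$. A *lane* serves $h$ consecutive groups and has $h(b+1)+K-1$ rows. Each clause receives $h(K+1)+9$ columns. These hold $h$ boxes separated by single columns, and a margin of five columns on each side.

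For an odd-numbered clause, place the boxes from left to right. Box $j$ occupies rows $o_j+1,\dots,o_j+K+b$, where $o_j=(j-1)(b+1)$. Extend the bundles horizontally, as in Figure 1.

```
           +-------+===========================
   links --|   1   |  +-------+================
           |       |--|   2   |  +-------+=====
===========+-------+  |       |--|   3   |
======================+-------+  |       |-- links
=================================+-------+
```

**Figure 1.** *One clause in a lane with $h=3$. Double lines are bundles. Each bundle moves up by $K$ rows as it passes its box.*

The bundle entering box $j+1$ starts in row $o_j+K+b+2$, so an empty row separates it from box $j$. The bundle leaving box $j-1$ ends in row $o_j-1$, which also leaves an empty row. The outgoing links of box $j$ line up with the incoming links of box $j+1$.

For even-numbered clauses, use the left-right mirror image of this arrangement. The claim about boxes holds equally with left and right exchanged. Every bundle then runs straight from one clause to the next.

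**Joining lanes.** Add five rows above each lane and one below it, giving a band of $R=h(b+1)+K+5$ rows. Stack the bands.

For each clause, the two links leaving the last box of a lane descend in the adjacent margin, in the second and fourth columns from the box. They run back along the second and fourth rows of the next band. They then descend in the opposite margin and enter the first box of that lane. The first descent is below all bundles of its lane, and the second is above all bundles of its lane. The two links run parallel at distance two in the base plane and create no new contacts.

In the first band, the spare rows hold the bus. It descends to each first box in place of the incoming joint. The last lane may be incomplete, and absent wires and links are simply omitted.

**Folding.** For $d\ge3$, divide the stack into sheets of $\lfloor w/R\rfloor$ bands. Place the sheets at depth offsets that are multiples of $b+1$. The available positions form a grid with $\lfloor w/(b+1)\rfloor^{d-2}$ nodes. Use them in the order of a Hamiltonian path of this grid, and turn every second sheet upside down.

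The first and last rows of a band contain only link pixels, in the same pairwise nonadjacent columns. Each link therefore leaves one sheet in the row and column in which it enters the next. Join its two parts by a straight segment in the depth direction. These segments lie in the margins, away from all boxes and bundles, so they add no contacts.

**Size.** For every $d\ge2$, the construction accommodates

$$h\,\lfloor w/R\rfloor\,\lfloor w/(b+1)\rfloor^{d-2}$$

groups. The least $w$ for which this number is at least $p$ satisfies $w^{d-1}\ge p$ and, as $p\to\infty$,

$$w^{d-1}=(1+o(1))\Bigl(b+1+\frac{K+5}h\Bigr)(b+1)^{d-2}\,p.$$

Since $K$ does not depend on $h$, a sufficiently large constant $h$ gives the required bound. The length is $L=m(h(K+1)+9)=O(m)$. The finitely many boxes are fixed in advance, so the model is produced in polynomial time. ∎
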